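# Moment conditions for convergence of block asynchronous iterations with random operators

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies time-varying block asynchronous iterations in which the operators may increase the error. The contraction factors are random and independent of the past, and the updating order and delays do not depend on them. A moment condition for convergence is given which contains the usual uniform contraction condition. For the unrelaxed model with a strongly connected dependency graph and independent, nonconstant factors whose laws are fixed in time and satisfy a logarithmic integrability condition, an explicit spectral condition is shown to be necessary and sufficient for almost sure convergence of all partially asynchronous iterations with those factors. For fully coupled blocks and identically distributed factors satisfying further regularity assumptions, the extra margin provided by a bound $B$ on delays and update intervals is shown to be asymptotic to an explicit multiple of $(\log B)^{-2}$.

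*AMS classification:* 65Y05; 65H10; 60J80

*Keywords:* Block asynchronous iterations; Random operators; Team algorithms; Convergence conditions

## 1. Introduction

The convergence theory of asynchronous iterations began with Chazan and Miranker [10] and was extended to nonlinear operators by Baudet [2] and El Tarazi [13]; see [6, 15] for surveys. Su, Bhaya and Kaszkurewicz [18] formulated a time-varying block model that covers multisplitting methods and the team algorithms of [19]. They proved convergence when every update reduces the error, in a block maximum norm, by a factor at most $q<1$. Later work on convergence rates [14] and on moving fixed points [5] keeps a uniform contraction hypothesis. Randomness has been admitted in the choice of blocks and delays [17], and in the operators when the step sizes tend to zero [20]. Iterations of random maps without delays are treated in [12, 16].

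Uniform contraction is a severe requirement for a team algorithm. Theorem 3 of [18] allows a member of the team to expand the error, but only if better members compensate in the same update. It does not apply if that member occasionally reports alone.

This paper replaces uniform contraction by a condition on the distribution of the contraction factors, which we call *gains*. Theorem 1 gives a sufficient condition for the general model. Theorem 2, the main result, concerns the unrelaxed model with independent gains and delays that do not depend on them. For example, suppose that all $N$ blocks are coupled and that the gains are copies of a nonconstant $q>0$ with $\mathbb E|\log q|<\infty$. Then all partially asynchronous iterations with these gains converge almost surely if and only if
$$\inf_{\theta\ge1}\,(N\,\mathbb Eq^\theta)^{1/\theta}\le1 .$$
The condition of [18] corresponds to using only the limit $\theta\to\infty$ and requiring strict inequality. Theorem 4 determines, under further assumptions, how far the right-hand side can be raised when the delay bound is prescribed.

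Several ideas come from the theory of branching processes. Infima of this kind give the speed of a branching random walk [7]. Baccelli and Konstantopoulos [1] used them to bound from above the growth rate of a given stochastic max-plus system, and theirs is the closest earlier result that we know. Here the delays vary arbitrarily, old iterates may be averaged, the converse is proved, and the case of equality is settled. Corrections of order $(\log B)^{-2}$ were predicted by Brunet and Derrida [8], and were proved for branching random walks with selection by Bérard and Gouéré [3]. The point of Theorem 4 is that no schedule can do worse than this correction allows. All the proofs are given in full.

## 2. A block asynchronous iteration model with random operators

Let $E=E_1\times\dots\times E_N$ be a product of normed spaces, with $\|x\|=\max_n\|x_n\|_n$. The weights $v_n$ of [18] are absorbed into the block norms. Fix a solution $x^*$ and a nonrandom initial vector $x^0$, and put $x^i=x^0$ for $i<0$. At step $k$ the blocks in a set $S_k$ are updated by
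$$x_n^{k+1}=\beta_{n,0,k}\,y_n^k+\sum_{j=1}^{s_n}\beta_{n,j,k}\,G_{n,j,k}(z^{n,j,k}),\qquad n\in S_k, \tag{1}$$
and the other blocks are left unchanged. Here $\beta_{n,j,k}\ge0$ for $j\ge1$, and $\sum_{j\ge0}\beta_{n,j,k}=1$. A member that does not report has weight zero. The *unrelaxed model* is the special case
$$x_n^{k+1}=G_{n,k}(z^{n,k}),\qquad n\in S_k. \tag{2}$$
These are the models (2) and (3) of [18], with scalar weights. Diagonal weights are covered when the block norms are weighted maximum norms, since each coordinate can then be treated as a block.

The vectors $y^k$, $z^{n,j,k}$ and $z^{n,k}$ are formed from earlier iterates. We assume that each block $z_m$ of each of them satisfies
$$\|z_m-x_m^*\|_m\le\sum_{i=\tau(k)}^k w_i\,\|x_m^i-x_m^*\|_m,\qquad w_i\ge0,\quad\sum_iw_i=1, \tag{3}$$
where $\tau(k)\le k$ is nondecreasing. The weights $w_i$ may depend on the vector, on $m$ and on $k$. Delayed values and convex combinations of them satisfy (3).

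**Definition.** A *schedule* is a nonrandom choice of the sets $S_k$, the function $\tau$ and the weights $w$. It is *admissible* if $\tau(k)\to\infty$ and every block is updated infinitely often. It is a *$B$-schedule* if $\tau(k)=k-B+1$ and every block is updated in any $B$ consecutive steps. An iteration with a $B$-schedule, for some $B$, is called *partially asynchronous*.

For an admissible schedule put $K_0=0$. Let $K_{\ell+1}$ be the least $K$ such that every block is updated at some step $k<K$ with $\tau(k)\ge K_\ell$. Put $\ell(k)=\max\{\ell:K_\ell\le k\}$. Then $\ell(k)\to\infty$, and $\ell(k)\ge\lfloor k/(2B)\rfloor$ for a $B$-schedule.

Let $I_n\subseteq\{1,\dots,N\}$ be nonempty sets and let $0<\delta\le\infty$. We assume that there are gains $q_{n,j,k}\ge0$ such that
$$\|G_{n,j,k}(x)-x_n^*\|_n\le q_{n,j,k}\max_{m\in I_n}\|x_m-x_m^*\|_m\qquad\text{whenever }\|x-x^*\|\le\delta. \tag{4}$$
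In model (2) the gain is written $q_{n,k}$. When $I_n=\{1,\dots,N\}$, this is inequality (12) of [18].

The operators, the gains and the weights $\beta$ may be random. More precisely, there is a filtration $(\mathcal F_k)$ such that the block errors of $x^k$ are $\mathcal F_k$-measurable, while the array of weights $\beta$ and gains of step $k$ is $\mathcal F_{k+1}$-measurable and independent of $\mathcal F_k$. A random schedule that is independent of all this can be handled by conditioning.

## 3. Convergence results

The first theorem is for the general model. Put
$$a_{n,k}=|\beta_{n,0,k}|,\qquad b_{n,k}=\sum_{j\ge1}\beta_{n,j,k}q_{n,j,k}.$$

**Theorem 1.** *Let the schedule be admissible. Suppose that there are $\theta\in[1,\infty)$, $\kappa\in(0,1)$ and $u_1,\dots,u_N>0$ such that, for all $k$ and all $n\in S_k$,*
$$\mathbb E\,(a_{n,k}u_n+b_{n,k}U_n)^\theta\le\kappa u_n^\theta,\qquad U_n=\Big(\sum_{m\in I_n}u_m^\theta\Big)^{1/\theta}. \tag{5}$$
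*Put $C=\sum_nu_n^\theta/\min_nu_n^\theta$.*

(i) *If $\delta=\infty$, or if the iterates almost surely remain in the ball $\|x-x^*\|\le\delta$, then*
$$\mathbb E\|x^k-x^*\|^\theta\le C\kappa^{\ell(k)}\|x^0-x^*\|^\theta\to0 .$$

(ii) *If $\Gamma=\sum_{k\ge0}\kappa^{\ell(k)}<\infty$, as is the case for every $B$-schedule, then $x^k\to x^*$ with probability at least $1-C\Gamma(\|x^0-x^*\|/\delta)^\theta$.*

**Proof.** Let $e_n^k=\|x_n^k-x_n^*\|_n$. Let $A_k$ be the event that $\|x^i-x^*\|\le\delta$ for all $i<k$, and put
$$f_n^k=u_n^{-\theta}\,\mathbb E[(e_n^k)^\theta;A_k].$$
Fix $n\in S_k$, omit the indices $n,k$ from the coefficients, and let $\bar f$ be the largest $f_m^i$ with $\tau(k)\le i\le k$.

On the event $A_{k+1}\in\mathcal F_k$, (3) and (4) give $e_n^{k+1}\le aY+\sum_j\beta_jq_jZ_j$. Here $Y$ is a nonrandom convex combination of the $e_n^i$, and $Z_j$ is the maximum over $m\in I_n$ of such combinations of the $e_m^i$. Bounding the maximum of the $\theta$th powers by their sum and using convexity, we obtain
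$$\mathbb E[Y^\theta;A_{k+1}]\le u_n^\theta\bar f,\qquad \mathbb E[Z_j^\theta;A_{k+1}]\le U_n^\theta\bar f .$$
With $c=au_n+bU_n$, convexity also gives, on $A_{k+1}$,
$$(e_n^{k+1})^\theta\le c^{\theta-1}\Big(au_n(Y/u_n)^\theta+\sum_j\beta_jq_jU_n(Z_j/U_n)^\theta\Big).$$
The coefficients are independent of $\mathcal F_k$, so $f_n^{k+1}\le u_n^{-\theta}\,\mathbb Ec^\theta\,\bar f\le\kappa\bar f$. For $n\notin S_k$ we have $f_n^{k+1}\le f_n^k$.

Induction on $\ell$ now shows that $f_n^k\le\kappa^\ell\max_mf_m^0$ for $k\ge K_\ell$. Hence
$$\mathbb E[\|x^k-x^*\|^\theta;A_k]\le C\kappa^{\ell(k)}\|x^0-x^*\|^\theta ,$$
which proves (i). By Markov's inequality, the probability of ever leaving the ball is at most $C\Gamma(\|x^0-x^*\|/\delta)^\theta$. On the complementary event $\sum_k\|x^k-x^*\|^\theta$ is almost surely finite. This proves (ii). □

To recover the results of [18], suppose that nothing is random and that $a_{n,k}+b_{n,k}\le q<1$. An $x^*$-combination in the sense of [18] satisfies (3), with all the weight on the iterate of largest error. Iterates that start in the ball stay in it, and (5) holds with $u_n=1$ as soon as $qN^{1/\theta}<1$. Thus part (i) contains Theorems 1 and 3 of [18], and it also allows unbounded delays. It contains Theorem 2 of [18] for the weights considered here, provided that the relaxation factor stays in a compact subset of $(0,2/(1+q))$. The right endpoint has to be excluded, as $G(x)=-qx$ shows.

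We turn to model (2). Suppose that $q_{n,k}$ has the law of a variable $q_n$. Define an $N\times N$ matrix $M(\theta)$ and a number $r$ by
$$M(\theta)_{nm}=\begin{cases}\mathbb Eq_n^\theta,&m\in I_n,\\0,&m\notin I_n,\end{cases}\qquad r=\inf_{\theta\ge1}\rho(M(\theta))^{1/\theta}. \tag{6}$$
Here $\rho$ is the spectral radius, taken to be $\infty$ if an entry is infinite. The *dependency graph* has an arc $n\to m$ whenever $m\in I_n$.

The worst case in (4) is attained by the operators
$$E_n=\mathbb R,\qquad x^*=0,\qquad G_{n,k}(x)=q_{n,k}\max_{m\in I_n}|x_m| . \tag{7}$$

**Theorem 2.** *Consider model (2) with $\delta=\infty$ and a strongly connected dependency graph. Let the gains be independent, with $q_{n,k}$ distributed as $q_n$. Assume that each $q_n$ is positive, is not almost surely constant, and satisfies $\mathbb E\log^-q_n<\infty$.*

(i) *If $r\le1$, then for every $B$, every $B$-schedule, all operators satisfying (4) and every $x^0$, the iterates converge to $x^*$ almost surely at a geometric rate.*

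(ii) *If $r>1$, then for some $B$ there is a $B$-schedule for which the iteration with the operators (7), started from $(1,\dots,1)$, is almost surely unbounded.*

When $r<1$, condition (5) holds with $(u_n^\theta)$ a Perron vector of $M(\theta)$ for a suitable $\theta$. Theorem 1 then gives convergence in $L^\theta$ for all admissible schedules as well.

We use the following notation. For a $B$-schedule and a nonnegative sequence $e$, put
$$\Phi_{n,k}(e)=\max_{m\in I_n}\sum_iw_ie_m^i,$$
with the weights belonging to block $m$ of $z^{n,k}$. This map is monotone, positively homogeneous and subadditive. The errors of (2) are bounded by the solution of
$$e_n^{k+1}=q_{n,k}\Phi_{n,k}(e),\qquad n\in S_k, \tag{8}$$
with the same initial values. In this and all similar recursions, blocks outside $S_k$ are unchanged.

The *state* at time $k$ consists of the $NB$ numbers $e_m^i$ with $k-B<i\le k$. Every entry of the state at time $k+2B$ results from an update made at one of the steps $k,\dots,k+2B-1$. We call such a run of $2B$ steps a *window*.

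**Proof of Theorem 2(i).** *Case 1: $\rho(M(\theta))\le1$ for some finite $\theta\ge1$.* Let $u>0$ be a Perron vector of $M(\theta)$, and put $\xi_{n,k}=q_{n,k}^\theta/\mathbb Eq_n^\theta$. Starting from a state of ones, define
$$g_n^{k+1}=\xi_{n,k}\,\frac{\sum_{m\in I_n}u_m\sum_iw_ig_m^i}{\sum_{m\in I_n}u_m},\qquad n\in S_k .$$
By convexity and induction, $(e_n^k)^\theta\le Cu_ng_n^k$ for a constant $C$.

We estimate a fractional moment of $g$, a device familiar from the study of directed polymers [11]. Fix an entry $g$ of the state at time $2BJ$. For $0\le j\le J$, let $V_j$ be its conditional expectation given the gains of the first $j$ windows. The $\xi_{n,k}$ are independent with mean one, so $V_j$ is a nonrandom convex combination of the entries of the state at time $2Bj$. In particular $V_0=1$ and $V_j>0$.

Condition on the first $j$ windows. Then $R=V_{j+1}/V_j$ has mean one. It is a polynomial in the at most $2NB$ variables $\xi_{n,k}$ of the next window, with nonnegative coefficients and no constant term.

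Since the gains are not constant, there are $t_n,\eta,p>0$ such that
$$\mathbb P(\xi_{n,k}\le t_n)\ge p,\qquad \mathbb P(\xi_{n,k}\ge(1+\eta)^2t_n)\ge p .$$
Let $s^2$ be the value of the polynomial at $\xi_{n,k}=t_n$. Each of the events $\sqrt R\le s$ and $\sqrt R\ge(1+\eta)s$ has conditional probability at least $p^{2NB}$. If $s\le2/(2+\eta)$, the first event implies $|\sqrt R-1|\ge\eta/(2+\eta)$. Otherwise the second event implies it. Consequently, in conditional expectation,
$$\mathbb E\sqrt R=1-\tfrac12\mathbb E(\sqrt R-1)^2\le1-c,\qquad c=\tfrac12p^{2NB}\Big(\frac{\eta}{2+\eta}\Big)^2 .$$
It follows that $\mathbb E\sqrt g\le(1-c)^J$.

For any $k\ge2BJ$, the conditional mean of $g_n^k$ given the first $J$ windows is at most the largest entry of the state at time $2BJ$. Jensen's inequality gives
$$\mathbb E\sqrt{g_n^k}\le NB(1-c)^{\lfloor k/(2B)\rfloor}.$$
The Borel–Cantelli lemma now yields geometric convergence almost surely.

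*Case 2: $\rho(M(\theta))>1$ for every finite $\theta\ge1$.* By Fatou's lemma, a minimizing sequence in (6) has no finite accumulation point, so it tends to infinity. For a cycle of length $l$ in the dependency graph, the product of the numbers $(\mathbb Eq_n^\theta)^{1/\theta}$ along the cycle is at most $\rho(M(\theta))^{l/\theta}$. Thus the numbers $\bar q_n=\operatorname{ess\,sup}q_n$ are finite, and their product along any cycle is at most one.

Let $u_n$ be the supremum of $\bar q_{n_0}\cdots\bar q_{n_{l-1}}$ over all walks $n=n_0\to\dots\to n_l$ with $l\ge0$. Then $1\le u_n<\infty$, and $\bar q_nu_m\le u_n$ for $m\in I_n$. Therefore the maximum of $e_m^i/u_m$ over the state never increases.

Choose $t<1$ with $\mathbb P(q_n\le t\bar q_n)>0$ for all $n$. The maximum is multiplied by at most $t$ in each window in which all the gains satisfy $q_{n,k}\le t\bar q_n$. Almost surely a positive proportion of the successive windows have this property. □

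For the converse, consider a tree whose root has type $n$, and in which every vertex of type $m$ has one child of each type in $I_m$. Each vertex of type $m$ carries an independent copy of $q_m$. Let $X_n(l)$ be the largest product of gains along a path of $l$ vertices descending from the root, with $X_n(0)=1$.

**Lemma 3.** *Under the assumptions of Theorem 2, if $r>1$ then $\sup_l\mathbb EX_n(l)=\infty$ for every $n$.*

**Proof.** We have $\mathbb EX_n(l+1)\ge\mathbb Eq_n\,\mathbb EX_m(l)$ for $m\in I_n$. Hence, if one of the suprema is finite, all of them are. Suppose that this is so, and fix $\lambda\in(1,r)$.

The variables $Y_n=\sup_l\lambda^{-l}X_n(l)\ge1$ are then integrable. They satisfy
$$Y_n\ge(q_n/\lambda)V_n, \tag{9}$$
where $V_n$ is the maximum of independent copies of the $Y_m$, $m\in I_n$, and is independent of $q_n$. By (9) and strong connectivity, the set of $\theta>0$ with $\mathbb EY_n^\theta<\infty$ does not depend on $n$. Let $\theta_0\in[1,\infty]$ be its supremum.

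Suppose first that $\theta_0=\infty$. Then (9) gives
$$\mathbb EY_n^\theta\ge N^{-1}\lambda^{-\theta}\,\mathbb Eq_n^\theta\sum_{m\in I_n}\mathbb EY_m^\theta .$$
Thus $\rho(M(\theta))\le N\lambda^\theta$ for all $\theta\ge1$, and $r\le\lambda$. This is a contradiction.

Suppose now that $\theta_0<\infty$. Take $0<\theta'<\theta_0<\theta''$ and $0<\varepsilon<1$. By independence there is $t_0>0$ such that
$$\mathbb P(V_n>t)\ge(1-\varepsilon)\sum_{m\in I_n}\mathbb P(Y_m>t)\qquad\text{for all }t\ge t_0\text{ and all }n .$$
Put $\phi(t)=\min(t^{\theta''},Kt^{\theta'})$ and $a_n=\mathbb E\phi(Y_n)$. The $a_n$ are finite and tend to infinity with $K$. Choose $K$ so that $\phi(t_0)\le\varepsilon\min_na_n$. Integrating the tail inequality against $d\phi$ gives
$$\mathbb E\phi(V_n)\ge(1-\varepsilon)\sum_{m\in I_n}(a_m-\phi(t_0))\ge(1-\varepsilon)^2\sum_{m\in I_n}a_m .$$
Since $\phi(st)\ge\min(s^{\theta'},s^{\theta''})\phi(t)$, inequality (9) implies
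$$a_n\ge(1-\varepsilon)^2c_n\sum_{m\in I_n}a_m,\qquad c_n=\mathbb E\min\{(q_n/\lambda)^{\theta'},(q_n/\lambda)^{\theta''}\}.$$
As $\varepsilon$ is arbitrary, the matrix with entries $c_n$ for $m\in I_n$, and zero elsewhere, has spectral radius at most one. Let $\theta'\uparrow\theta_0$ and $\theta''\downarrow\theta_0$. Monotone convergence and irreducibility give $\rho(M(\theta_0))\le\lambda^{\theta_0}$. Again $r\le\lambda$, a contradiction. □

**Proof of Theorem 2(ii).** Put $c=\mathbb E\log^-\min_nq_n<\infty$. By Lemma 3, choose $l_m\ge1$ with $\mathbb EX_m(l_m)>\exp(c+1)$. Let $\bar X_m$ be the average of $J$ independent copies of $X_m(l_m)$.

Each $\log^-X_m(l_m)$ is integrable, as one sees by considering a single path. By convexity, $\log^-\bar X_m$ is at most an average of $J$ copies of this variable, so it is uniformly integrable in $J$. The law of large numbers and Fatou's lemma allow us to fix $J$ with
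$$\mathbb E\log\min_m\bar X_m>c .$$

We build a periodic schedule in which all blocks are updated at every step. Consider a period starting at time $k_0$. For each $m$, take $J$ copies of the first $l_m$ levels of the tree with root type $m$. Assign a separate step to every vertex, with children preceding their parents.

At the step of a vertex of type $n$, the update of block $n$ reads each block $m\in I_n$ from the value produced for the child of type $m$. If the vertex is on the lowest level, it reads $x^{k_0}$ instead. All other reads during these steps are also of $x^{k_0}$. In one final step, every update reads the vector whose $m$th block is the average of the $J$ values produced at the roots of type $m$.

This is a $B$-schedule, where $B$ is the length of the period. Over one period, $\min_nx_n^k$ is multiplied by at least a variable distributed as
$$R=\min_nq_n\cdot\min_m\bar X_m .$$
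These variables are independent for different periods, and $\mathbb E\log R>0$. The strong law of large numbers completes the proof. □

Under uniform contraction, the size of $B$ plays no part in deciding convergence. For random gains it does, and the next theorem measures its effect.

Let $N\ge2$ and $I_n=\{1,\dots,N\}$ for all $n$. Let $p>0$ be a fixed random variable such that $\log p$ is bounded and
$$N\,\mathbb Ep^t\ge1\ \text{ for all }t\ge1,\quad\text{with equality at some }t=\theta>1. \tag{10}$$
If all the gains are distributed as $q=rp$, then $r$ is the number defined in (6). Every common law with bounded logarithm for which the infimum in (6) is attained in $(1,\infty)$ has this form. Put
$$\sigma^2=N\,\mathbb E[p^\theta(\log p)^2]>0,\qquad \chi=\tfrac12\pi^2\theta\sigma^2 .$$

**Theorem 4.** *In this setting, consider model (2) with $\delta=\infty$ and independent gains distributed as $q=rp$. Let $r=\exp(c/(\log B)^2)$, where $c>0$ is fixed. The following statements hold for all sufficiently large $B$.*

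(i) *If $c<\chi$, every iteration with a $B$-schedule converges to $x^*$ almost surely at a geometric rate.*

(ii) *If $c>\chi$, there is a $B$-schedule, using delayed values without averaging, for which the iteration with the operators (7), started from $(1,\dots,1)$, is almost surely unbounded.*

Since (8) is monotone in the gains, the critical value of $r$ for $B$-schedules is $1+(\chi+o(1))(\log B)^{-2}$.

**Proof.** Write $L=\log B$. All constants below are independent of $B$ and of the schedule. Fix $Q\ge2$ with $2/Q\le p\le Q/2$, so that $1/Q\le q\le Q$ for large $B$.

Condition (10) implies $N\mathbb E[p^\theta\log p]=0$. For $\omega$ of order $1/L$ we have $\log r=O(\omega^2)$. Taylor's formula therefore gives, uniformly in $\alpha$,
$$N\,\mathbb E[q^\theta\cos(\alpha+\omega\log q)]=r^\theta\big((1-\tfrac12\sigma^2\omega^2)\cos\alpha+O(\omega^3)\big). \tag{11}$$
Both parts use cosine test functions, which are standard for branching processes with absorption; see, for example, [4].

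*Part* (i). Choose $\varepsilon\in(0,1)$ with $c<\chi(1-\varepsilon)^2/(1+\varepsilon)^2$. Define
$$H^\theta=B^{1+\varepsilon},\qquad \omega=\frac{(1-\varepsilon)\pi}{\log H},\qquad \alpha(t)=\omega\log\frac t{\sqrt H},$$
and put $\phi(t)=t^\theta\cos\alpha(t)$ for $Q^{-2}\le t\le QH+1$. For large $B$ we have $\cos\alpha(t)\ge\gamma$ on this interval, with a constant $\gamma>0$. Hence
$$\phi'=t^{\theta-1}(\theta\cos\alpha-\omega\sin\alpha)>0,$$
$$\phi''=t^{\theta-2}\big((\theta^2-\theta-\omega^2)\cos\alpha-(2\theta-1)\omega\sin\alpha\big)>0 .$$
Extend $\phi$ to $[0,Q^{-2}]$ by the positive part of its tangent at $Q^{-2}$. This tangent is negative at $0$, because $\theta>1$ and $\omega$ is small. Thus $\phi$ is convex and nondecreasing, with $\phi(0)=0$.

By (11) and the choice of $\varepsilon$, there is $\kappa=c_1/L^2$, with $c_1>0$, such that
$$N\mathbb E\phi(qt)\le(1-2\kappa)\phi(t)\qquad\text{for }1/Q\le t\le H .$$
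We claim that, for $0\le t\le H$,
$$N\mathbb E\phi((qt-1)_+)\le(1-\kappa)\phi(t),\qquad N\mathbb E\phi(qt+1)\le(1-\kappa)\phi(t)+\kappa D, \tag{12}$$
where $D=C\kappa^{-\theta}\ge1$ and $C$ is a constant. For $t\le1/Q$, the two left-hand sides are $0$ and at most $N2^\theta$, respectively. For $t\ge1/Q$ the first inequality is immediate. The second follows from
$$N(\phi(qt+1)-\phi(qt))\le C't^{\theta-1}\le\kappa\gamma t^\theta+C\kappa^{1-\theta}.$$

We divide the run of (8) into *trials*. Suppose that a trial starts at time $k_0$, with the state of $e$ scaled so that its entries are at most one. Starting from a state of ones at time $k_0$, define
$$F_n^{k+1}=q_{n,k}\Phi_{n,k}(F)+1,\qquad n\in S_k .$$
Then $F\ge1$ and $e\le F$. Let $\nu$ be the first time at which an entry of $F$ exceeds $H$. Up to and including that time, $F\le QH+1$.

The event $\{\nu\ge k+1\}$ is independent of the gains of step $k$. On this event, convexity gives $\phi(\Phi_{n,k}(F))\le\sum_m\sum_iw_i\phi(F_m^i)$. The second inequality of (12), induction and Markov's inequality yield
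$$\mathbb E[\phi(F_n^k);\nu\ge k]\le D,\qquad \mathbb P(\nu=k)\le\frac{ND}{\gamma B^{1+\varepsilon}}. \tag{13}$$

The trial consists of $\lceil L^2\rceil$ stages of $\lceil L^4\rceil$ windows each. It is stopped at time $\nu$ if that comes first. At the beginning of each stage, start a sequence $g$ from the current state of $F$, and let
$$g_n^{k+1}=(q_{n,k}\Phi_{n,k}(g)-1)_+,\qquad n\in S_k .$$
Then $g\le F$. By the first inequality of (12), the maximum of $\mathbb E[\phi(g_m^i);\nu\ge i]$ over the state is multiplied by at most $1-\kappa$ in each window. By (13), it is at most $D$ at the beginning of the stage.

Call the stage *good* if all entries of its final $g$-state are at most $1/2$. The probability that it ends before $\nu$ and is not good is at most
$$NBD\exp(-c_1L^2)/\phi(1/2).$$
Call the trial *successful* if it ends before $\nu$ and all its stages are good. The last estimate and (13) show that it fails with probability $O(B^{-\varepsilon/2})$.

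Suppose that $e\le sF$ on the initial state of a stage. There $F=g$, so $e\le\frac s2(F+g)$. This inequality persists throughout the stage, because $\Phi_{n,k}$ is subadditive and
$$q\Phi(F)+q\Phi(g)\le(q\Phi(F)+1)+(q\Phi(g)-1)_+ .$$
At the end of a good stage $g\le F/2$, and hence $e\le\frac34sF$.

A successful trial therefore multiplies the largest entry of the state of $e$ by at most $(3/4)^{L^2}H\le\exp(-1)$. At no time in any trial is that entry multiplied by more than $QH+1$.

These estimates hold conditionally on the past, whatever the starting time. The logarithm of the factor of each trial is thus bounded by a variable taking the values $-1$ and $\log(QH+1)=O(L)$, whose conditional mean is at most $-1/2$ for large $B$. The trials have bounded length. The strong law for martingales with bounded increments proves (i).

*Part* (ii). We use randomly chosen predecessors, as in the particle model of Brunet and Derrida [9]. Choose $c'\in(\chi,c)$, and write $q=\lambda q'$ with $\lambda=\exp((c-c')/L^2)$. Formula (11) holds for $q'$, with $r'=\exp(c'/L^2)$ in place of $r$.

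Choose $\varepsilon\in(0,1)$ with $\chi(1+\varepsilon)^2/(1-\varepsilon)^2<c'$. This time put
$$H^\theta=B^{1-\varepsilon},\qquad\omega=\frac{(1+\varepsilon)\pi}{\log H},\qquad\gamma=\sin\frac{\varepsilon\pi}2,\qquad\zeta(t)=\cos\Big(\omega\log\frac t{\sqrt H}\Big)+\gamma .$$
Let $\Lambda=\{t\in[1,H]:\zeta(t)\ge\omega^3\}$. Put $\psi(t)=t^\theta\zeta(t)$ on $\Lambda$ and $\psi=0$ elsewhere. On $\Lambda$ we have $\omega^3\le\psi\le2B^{1-\varepsilon}$.

For large $B$, $\zeta\le0$ on $[1/Q,1]\cup[H,QH]$. Therefore $\psi(t)\ge t^\theta(\zeta(t)-\omega^3)$ on $[1/Q,QH]$. For $t\in\Lambda$, (11) gives
$$N\mathbb E\psi(q't)\ge(r't)^\theta\big((1-\tfrac12\sigma^2\omega^2)\zeta(t)+\tfrac12\gamma\sigma^2\omega^2-O(\omega^3)\big)\ge(1+2\kappa)\psi(t), \tag{14}$$
where now $\kappa=c_2/L^2$ with $c_2>0$.

Update all blocks at every step, and group the iterates into *layers* of $W=\lfloor B/2\rfloor$ consecutive vectors. The initial layer consists of copies of $x^0$. Every update reads only from the preceding layer, so this is a $B$-schedule.

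A period begins with $T=\lceil L^4\rceil$ layers in which every block of every read is taken from an independent, uniformly chosen position. It ends with $1+\lceil\log_2W\rceil$ gathering layers. In the first gathering layer, position $i$ reads all blocks from position $i$. In the following ones, numbered $t=0,1,\dots$, it reads block 2 from position $i+2^t\bmod W$, and the other blocks from position $i$. Every entry of the last layer is then at least $Q^{-O(L)}$ times the largest entry of layer $T$.

Let $R$ be the smallest entry of the last layer when the period starts from a layer of ones. We always have $\log R\ge-O(L^4)$. We shall show that $\mathbb E\log R>0$.

For $0\le j\le T$, attach to each entry $x$ of layer $j$ a *mark* $y\in\Lambda\cup\{0\}$ with $y\le H\lambda^{-j}x$. Let $Z$ be the average of $\psi(y)$ over the $NW$ entries of the layer, and put $z=\omega^6$. For large $B$, one mark contributes at most $z$ to $Z$. Hence, whenever $Z\ge z$, we can set some marks to zero so that $z\le Z\le2z$. We do this in each layer, beginning with the marks $\sqrt H$ in layer $0$.

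If a new entry reads entries with marks $y_1,\dots,y_N$, give it the mark $y'=q'\max_my_m$ when this number lies in $\Lambda$, and the mark $0$ otherwise. This preserves the required inequality. Conditionally on the past, the $NW$ new marks are independent and identically distributed.

Let $f_m$ be the proportion of nonzero marks in block $m$ of the old layer. Then $\sum_mf_m\le NZ/\omega^3\le2N\omega^3$. Keep only the cases in which exactly one $y_m$ is nonzero, and apply (14). The conditional mean $\mu$ of $\psi(y')$ satisfies
$$\mu\ge(1-2N\omega^3)(1+2\kappa)Z\ge(1+\kappa)z .$$
The new average has conditional variance at most $2B^{1-\varepsilon}\mu/(NW)$, and $\mu-z\ge\kappa\mu/2$. By Chebyshev's inequality, it falls below $z$ with probability at most
$$\frac{8B^{1-\varepsilon}}{NW\kappa^2z}=O(B^{-\varepsilon}L^{10}).$$

With probability $1-O(B^{-\varepsilon}L^{14})$, layer $T$ therefore has a nonzero mark, and so has an entry at least $\lambda^T/H$. In that event $\log R\ge(c-c')L^2-O(L)$. Hence $\mathbb E\log R>0$ for large $B$.

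By monotonicity and homogeneity, successive periods multiply the smallest entry of the last layer by at least independent copies of $R$. The iterates are thus almost surely unbounded. By Fubini's theorem, the same is true for some fixed choice of the read positions. □

## 4. An example: Team algorithm with an unreliable member

Suppose that (4) holds with $\delta=\infty$ and $|I_n|\le\Delta$ for all $n$. Each block is served by a team of two methods, one with gain $1/4$ and the other with gain $2$. At each update only one method reports. It is the second with probability $\eta>0$, independently of all other updates. Its result receives a weight $\beta\in(0,1]$, and the old value $y_n^k$ receives the weight $1-\beta$.

Whenever the second method reports, $a_{n,k}+b_{n,k}=1+\beta>1$. None of the theorems of [18] applies, however small $\eta$ and $\beta$ may be.

Let $\Delta=5$, as for a five-point stencil, and take $\eta=0.03$ and $\beta=1$. With $u_n=1$ and $\theta=2$, the left-hand side of (5) is at most
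$$5\,(0.97/16+0.03\cdot4)<0.91 .$$
The iteration converges in mean square for every admissible schedule, and almost surely for every $B$-schedule. This holds for any number of blocks.

Now let $\eta=1/4$, with $N=2$ fully coupled blocks and $\beta=1$. The mean gain is $11/16$. The synchronous iteration converges almost surely, since
$$\mathbb E\log\max(q_1,q_2)=-\tfrac{11}{16}\log2<0 .$$
However, $\rho(M(\theta))=\frac32\,4^{-\theta}+2^{\theta-1}$. Its $\theta$th root is continuous, exceeds one on $[1,\infty)$, and tends to $2$. Hence $r>1$, and by Theorem 2(ii) bounded delays can make such a team diverge.

Relaxation restores convergence. Consider any team in which the gain $q$ of the reporting member has a fixed bounded law with $\mathbb Eq<1$. Choose $\theta$ with $\Delta^{1/\theta}\mathbb Eq<1$. Then
$$\mathbb E(1-\beta+\beta\Delta^{1/\theta}q)^\theta=1-\beta\theta(1-\Delta^{1/\theta}\mathbb Eq)+O(\beta^2),$$
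so (5) holds for all small $\beta$. The weighted average in Theorem 3 of [18] therefore need be less than one only in expectation. The constant weight $\beta$ that achieves this depends only on $\Delta$ and the law of $q$, and not on $N$ or the delays.

## 5. Discussion of the convergence conditions

To compare the conditions, consider model (2) with $N\ge2$ fully coupled blocks. Let the gains be independent copies of a nonconstant $q>0$ with $\mathbb E|\log q|<\infty$. The conditions are
$$\operatorname{ess\,sup}q<1, \tag{15}$$
$$r<1, \tag{16}$$
$$r\le1, \tag{17}$$
$$\mathbb E\log\max_{1\le n\le N}q_n<0 . \tag{18}$$
Condition (15) is the contraction condition of [18], and (16) is the condition of Theorem 1. Condition (17) is the exact condition of Theorem 2. Condition (18) is the usual requirement of contraction on average [12], applied to the synchronous iteration.

**Proposition 5.** *We have* (15) $\Rightarrow$ (16) $\Rightarrow$ (17) $\Rightarrow$ (18), *and none of the converses holds in general.*

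**Proof.** The first implication follows by letting $\theta\to\infty$ in (6), and the second is trivial. For the third, apply Theorem 2(i) to the operators (7) with $B=1$. Then $\|x^{k+1}\|=\max_nq_{n,k}\,\|x^k\|$, and geometric convergence implies (18) by the law of large numbers.

The first example of Section 4, with $N=5$, satisfies (16) but not (15). Dividing its gains by $r$ gives an example that satisfies (17) but not (16). The second example of Section 4 satisfies (18) but not (17). □

**Remark 1.** The schedule must not be allowed to inspect the iterates. In the setting of this section, take the operators (7) and layers of $W$ vectors, and let every update read the largest values of the preceding layer. The largest entry is then multiplied in each layer by the maximum of $NW$ independent gains. If $\mathbb P(q>1)>0$, the logarithm of this factor has positive mean for large $W$, and the iteration diverges.

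**Remark 2.** The necessity statements concern the whole class of operators with given gains. Particular operators may converge when $r>1$. For the relaxed model, in which $\beta_{n,0,k}\ne0$, condition (5) has been shown only to be sufficient.

## References

[1] F. Baccelli, P. Konstantopoulos, Estimates of cycle times in stochastic Petri nets, Rapport de recherche 1572, INRIA, 1992.

[2] G. Baudet, Asynchronous iterative methods for multiprocessors, J. Assoc. Comput. Mach. 25 (1978) 226–244.

[3] J. Bérard, J.-B. Gouéré, Brunet–Derrida behavior of branching-selection particle systems on the line, Comm. Math. Phys. 298 (2010) 323–342.

[4] J. Berestycki, N. Berestycki, J. Schweinsberg, The genealogy of branching Brownian motion with absorption, Ann. Probab. 41 (2013) 527–618.

[5] A. Bernstein, E. Dall'Anese, Asynchronous and distributed tracking of time-varying fixed points, arXiv:1804.09768.

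[6] D.P. Bertsekas, J.N. Tsitsiklis, Parallel and Distributed Computation, Prentice-Hall, Englewood Cliffs, NJ, 1989.

[7] J.D. Biggins, The first- and last-birth problems for a multitype age-dependent branching process, Adv. Appl. Probab. 8 (1976) 446–459.

[8] É. Brunet, B. Derrida, Shift in the velocity of a front due to a cutoff, Phys. Rev. E 56 (1997) 2597–2604.

[9] É. Brunet, B. Derrida, Microscopic models of traveling wave equations, Comput. Phys. Commun. 121–122 (1999) 376–381.

[10] D. Chazan, W.L. Miranker, Chaotic relaxation, Linear Algebra Appl. 2 (1969) 199–222.

[11] F. Comets, T. Shiga, N. Yoshida, Directed polymers in a random environment: path localization and strong disorder, Bernoulli 9 (2003) 705–723.

[12] P. Diaconis, D. Freedman, Iterated random functions, SIAM Rev. 41 (1999) 45–76.

[13] M. El Tarazi, Some convergence results for asynchronous algorithms, Numer. Math. 39 (1982) 325–340.

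[14] H.R. Feyzmahdavian, M. Johansson, Asynchronous iterations in optimization: new sequence results and sharper algorithmic guarantees, arXiv:2109.04522.

[15] A. Frommer, D.B. Szyld, On asynchronous iterations, J. Comput. Appl. Math. 123 (2000) 201–216.

[16] A. Gupta, R. Jain, P. Glynn, Probabilistic contraction analysis of iterated random operators, arXiv:1804.01195.

[17] R. Hannah, W. Yin, On unbounded delays in asynchronous parallel fixed-point algorithms, arXiv:1609.04746.

[18] Y. Su, A. Bhaya, E. Kaszkurewicz, A general asynchronous block iterative model with related convergence conditions, J. Comput. Appl. Math. 91 (1998) 261–273.

[19] S.N. Talukdar, S.S. Pyo, R. Mehrotra, Designing algorithms and assignments for distributed processing, Technical Report EL-3317, Electric Power Research Institute, 1983.

[20] J.N. Tsitsiklis, Asynchronous stochastic approximation and Q-learning, Machine Learning 16 (1994) 185–202.
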